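# Minimax Regret with Adaptive Opponents in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study `Repeated Policy Regret (RP-Regret)`, the metric of Liu, Ozdaglar, Yu and Zhang (2026) for repeated games in which the opponents and the comparator react to past play. Their guarantees for it need either a non-convex optimization oracle or opponents whose strategies change slowly. We remove both requirements and determine the optimal exponents. Suppose memory decays exponentially at any rate $\gamma\in(0,1)$, the opponents have $B$ joint actions, and the comparator has variation $P$. With $p=\ln B/\ln(1/\gamma)$, the minimax `RP-Regret` over $T$ rounds is
$$T^{1-1/\max\{2,p\}}+T\,(P/T)^{1/\max\{2,1+p\}}$$
up to a factor $T^{o(1)}$. A deterministic algorithm attains this rate without an oracle and without knowing $P$, in time polynomial in $T$ for each fixed game and $\gamma$. For bounded-memory strategies with exploration, we improve the earlier bound $\tilde O(T^{3/4}\Delta^{1/4})$, where $\Delta$ also counts the opponents' variation, to $O(\sqrt{T(1+P)}\log T)$ against arbitrarily changing opponents. This is optimal up to the logarithm, and it also holds in self-play.

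## 1 Introduction

In a repeated game, an action affects both today's loss and the way the other players behave tomorrow. External regret ignores the second effect. Policy regret (Arora et al., 2012, 2018) accounts for it, but is usually measured against comparators that do not react to the history.

Liu et al. (2026) introduced `RP-Regret`, whose comparator is a time-varying, history-dependent strategy. They showed that sublinear regret requires limits on the comparator's variation and on the memory of both the comparator and the opponents. The resulting problem is non-convex, and each of their three algorithms makes a concession. The first calls a non-convex optimization oracle. The second controls only a linearized surrogate. The third requires slowly changing opponents. Their results leave open whether any concession is necessary, and what the optimal rate is. Appendix A discusses other related work.

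**Our Contributions.** (i) Under exponential decay memory, we give an oracle-free algorithm for `RP-Regret` itself, for every $\gamma<1$ and arbitrarily changing opponents (Theorem 2). (ii) We prove a lower bound with the same exponents (Theorem 1). (iii) Under bounded memory, we remove the opponents' variation from the theorem of Liu et al. (2026, §4.2.4) and obtain the optimal rate up to a logarithm (Theorem 3). (iv) We deduce an equilibrium guarantee when all players run our algorithm (Corollary 1).

| Memory | Result | Extra requirement | `RP-Regret` |
|---|---|---|---|
| Exponential decay | Liu et al., App. G | oracle, $\gamma\le\frac1{2(N+2)}$ | $\tilde O\big(\lvert\mathcal A\rvert^{2m+2}T^{4/5}P^{1/5}+((2N+1)\gamma)^{m+1}T\big)$ |
| Exponential decay | Theorem 2 | none | minimax up to $T^{o(1)}$ |
| Bounded | Liu et al., §4.2.4 | slow opponents | $\tilde O(T^{3/4}\Delta^{1/4})$ |
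| Bounded | Theorem 3(i) | none | $O(\sqrt{T(1+P)}\log T)$ |

*Table 1. Here $N$ is the number of players, $\mathcal A$ is the joint action set, and $m$ is a truncation length.*

**Challenges & Our Techniques.** When the opponents change quickly, so does the set of feasible occupancy measures. We therefore do not enforce feasibility. We show that *any* sequence of occupancy measures can be played at an extra cost proportional to its violation of the flow equations. That cost is convex, which reduces the problem to online convex optimization over any features that represent the comparator linearly. The second challenge is to find features that give the optimal exponents. We write the comparator as a strategy that looks back a random number of rounds. Short look-backs are represented by a mixture, which has $\ell_1$ norm one. Only the rare long look-backs are expanded into trajectories.

**Example 1 (Two-by-two games).** For $\gamma\le1/2$, the minimax rate is $\sqrt{T(1+P)}$, as if no player had memory. At $\gamma=2^{-1/2}$ it is $\sqrt T+T^{2/3}P^{1/3}$, and at $\gamma=2^{-1/3}$ it is $T^{2/3}+T^{3/4}P^{1/4}$, all up to $T^{o(1)}$. The earlier oracle-based bound covers $\gamma\le1/8$.

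## 2 Preliminaries

**Repeated (Matrix) Games.** There are $N\ge2$ players with finite action sets $\mathcal A_i$, each of size at least two. We control player 1. Write $\mathcal B=\prod_{i\ge2}\mathcal A_i$, $\mathcal A=\mathcal A_1\times\mathcal B$, $A=|\mathcal A_1|$ and $B=|\mathcal B|$. Player 1 has a known loss $\mathcal L:\mathcal A\to[0,1]$, and the horizon is $T\ge2$.

**History and Strategy.** A history $h$ is a finite sequence of action profiles. Its length is $L(h)$, and $h^{[k]}$ is its suffix of length $\min\{k,L(h)\}$. A strategy $\pi$ assigns an action distribution $\pi(\cdot\mid h)$ to each history. It has *memory $k$* if it depends only on $h^{[k]}$. Let $\|\pi-\pi'\|_\infty=\sup_{h,a}|\pi(a\mid h)-\pi'(a\mid h)|$.

We write $\pi_t$ for player 1's strategy in round $t$, and $y_t$ for the product of the opponents' strategies. Feedback is as in Liu et al. (2026): player 1 chooses $\pi_t$ knowing $y_1,\dots,y_{t-1}$.

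**Notation.** Unless stated otherwise, constants and polynomial degrees may depend on the action sets and on the memory parameters $\gamma,M,\xi$ below. They never depend on $T$, $P$ or the strategies. Running time counts arithmetic operations and evaluations of revealed strategies. We often use the following *hybrid bound*: if the conditional laws of two sequential sampling procedures differ by at most $e_s$ at step $s$, then their output laws differ by at most $\sum_se_s$. This holds in total variation, and equivalently in $\ell_1$.

## 3 `RP-Regret` and Its Limits

### 3.1 `RP-Regret` Definition

Let $J_T(\pi_{1:T})$ be player 1's expected total loss when $\pi_{1:T}$ is played against $y_{1:T}$ from the empty history. Define
$$R_T(P)=J_T(\pi_{1:T})-\inf_{\hat\pi_{1:T}}J_T(\hat\pi_{1:T}).$$
The infimum is over comparators of *variation* $\sum_{t\ge2}\|\hat\pi_t-\hat\pi_{t-1}\|_\infty\le P$ that satisfy the memory condition in force. The two conditions below are Conditions 3 and 4 of Liu et al. (2026), the latter with uniform exploration, as in their theorem.

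**Condition 1 (Exponential Decay Memory).** For a fixed $\gamma\in(0,1)$, all histories $h,\tilde h,\bar h$ and all actions $a$,
$$\pi(a\mid(\tilde h,h))\ge(1-\gamma^{L(h)+1})\,\pi(a\mid(\bar h,h)).$$

**Condition 2 (Bounded Memory with Exploration).** For fixed $M\ge1$ and $\xi\in(0,1)$, the strategy of player $i$ has memory $M$ and satisfies $\pi(a\mid h)\ge\xi/|\mathcal A_i|$ for all $a,h$.

"Under" a condition means that every $\hat\pi_t$ and every opponent's strategy in every round satisfies it. The opponents' variation is unrestricted.

### 3.2 How Small Can `RP-Regret` Be?

Define
$$p=\frac{\ln B}{\ln(1/\gamma)},\qquad \alpha_0=\frac1{\max\{2,p\}},\qquad \alpha_1=\frac1{\max\{2,1+p\}},$$
$$\mathcal R(T,P)=T^{1-\alpha_0}+T^{1-\alpha_1}P^{\alpha_1}.$$

**Theorem 1 (Lower Bound).** *For all action sets and memory parameters, there are a loss $\mathcal L$ and a constant $c>0$ with the following property. For every $T$, every $P\in[0,T]$ and every possibly randomized algorithm, some fixed sequence of opponents' strategies forces*

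- $\mathbb E R_T(P)\ge c\,\mathcal R(T,P)$ *under Condition 1;*
- $\mathbb E R_T(P)\ge c\sqrt{T(1+P)}$ *under Condition 2.*

The proof is in Appendix B. The dependence on $P$ changes at $\gamma B=1$, and the rate for a fixed comparator changes at $\gamma^2B=1$.

## 4 `RP-Regret` Minimization

One algorithm serves both conditions, and only its features differ. The two lemmas and the proposition in this section are proved in Appendix C.

### 4.1 Reduction to a Finite Window

Under Condition 1, set $m=\lceil2\ln T/\ln(1/\gamma)\rceil$. Replace each strategy of the opponents and the comparator by $h\mapsto\pi(\cdot\mid h^{[m]})$. This preserves Condition 1 and does not increase variation. Each action distribution moves by at most $T^{-2}$ in total variation. By the hybrid bound, $J_T$ changes by at most $N$, whatever player 1 plays. We therefore run and analyze the algorithm on the truncated strategies. Under Condition 2, set $m=M$.

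In both cases, the opponents and the comparator now have memory $m$ and satisfy
$$\pi(a\mid(\tilde h,h))\ge(1-\varepsilon_{L(h)})\,\pi(a\mid(\bar h,h)).\tag{1}$$
Here $\varepsilon_k=0$ for $k\ge m$. For $k<m$, we take $\varepsilon_k=\gamma^{k+1}$ under Condition 1 and $\varepsilon_k=1-\xi/\max_i|\mathcal A_i|$ under Condition 2. Put
$$c_k=\prod_{j\ge k}(1-\varepsilon_j),\qquad\delta_k=1-(1-\varepsilon_k)^N,\qquad\tau=c_0^{-N}=O(1).$$
After two histories with the same last $k$ profiles, the joint action laws of any subset of these players are within $\delta_k$ in total variation.

**Lemma 1 (Forgetting).** *There is $n=O(\log T)$, with $n>\max\{m,\ln T\}$, such that the following holds. Run the same sequence of strategy profiles satisfying (1) for at least $n-1$ rounds from any two initial histories. Then the laws of the last $m$ action profiles differ by at most $1/T$ in $\ell_1$.*

Let $\mathcal S=\mathcal A^m$, and assume $T>n$, since otherwise the regret is at most $n$. For a strategy $\pi$ and $t>n$, define the *window occupancy* $Q_t(\pi)$, a distribution on $\mathcal S\times\mathcal A_1$, as follows. Start from the empty history and play $\pi$ against $y_{t-n+1},\dots,y_{t-1}$. Output the last $m$ profiles and the next action drawn from $\pi$.

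### 4.2 Playing Infeasible Occupancy Measures

For $q\in\mathbb R^{\mathcal S\times\mathcal A_1}$, define its state marginal and its next-state measure by
$$(\mathsf Sq)(h)=\sum_aq(h,a),\qquad(\mathsf P_tq)(h')=\sum_{h,a,b}q(h,a)\,y_t(b\mid h)\,\mathbf 1\{(h,(a,b))^{[m]}=h'\}.$$
Both maps are non-expansive in $\ell_1$. Let $\ell_t(h,a)=\sum_by_t(b\mid h)\mathcal L(a,b)$. True occupancy measures satisfy the flow equation $\mathsf Sq_{t+1}=\mathsf P_tq_t$. The next lemma bounds the cost of violating it.

**Lemma 2 (Imitation).** *Let $q_{n+1},\dots,q_T$ be arbitrary distributions on $\mathcal S\times\mathcal A_1$, with $q_t$ known before round $t$. Player 1 can compute memory-$m$ strategies online and deterministically, using $|\mathcal S|^{O(1)}$ operations per round with an absolute exponent, such that*
$$J_T(\pi_{1:T})\le n+\tau+\sum_{t=n+1}^T\langle\ell_t,q_t\rangle+\tau\sum_{t=n+1}^{T-1}\|\mathsf Sq_{t+1}-\mathsf P_tq_t\|_1.$$
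*Each $\pi_t(\cdot\mid h)$ is uniform or is a convex combination of conditional laws $q_t(\cdot\mid h')$.*

No mixing assumption is placed on the $q_t$.

### 4.3 A Convex Loss and the Overall Algorithm

Define the jointly convex function
$$F_t(u,u')=\langle\ell_t,u\rangle+\tau\|\mathsf Su'-\mathsf P_tu\|_1+3\tau\,|\langle\mathbf 1,u\rangle-1|.$$
Since $\tau\ge1$,
$$|F_t(u,u')-F_t(\bar u,\bar u')|\le5\tau\|u-\bar u\|_1+\tau\|u'-\bar u'\|_1.\tag{2}$$

A *feature system* consists of:

- finitely many disjoint index sets $I_j$, called blocks, of total size $D$;
- weights $w_j>0$ with $\sum_jw_j\le1$;
- for each index $i$ and each $t>n$, a nonnegative vector $v_{t,i}\in\mathbb R^{\mathcal S\times\mathcal A_1}$ with $\|v_{t,i}\|_1\le1$, computable from $y_1,\dots,y_{t-1}$.

For $x\in\mathbb R^D$, put
$$U_tx=\sum_jw_j\sum_{i\in I_j}x_iv_{t,i},\qquad f_t(x)=F_t(U_tx,U_{t+1}x).$$
The function $f_t$ is convex and is known after round $t$.

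**Algorithm 1.** Let $x_{\min}=1/(DT^2)$ and $\mathcal G=\{2^{-2-l}:l=0,\dots,\lceil\log_2T\rceil\}$. Play uniformly for $n$ rounds. Set $x_{n+1,i,\beta}=x_{\min}$ for every index $i$ and every $\beta\in\mathcal G$. For $t=n+1,\dots,T$:

1. Set $x_{t,i}=\sum_\beta x_{t,i,\beta}$ and $q_t=U_tx_t/\|U_tx_t\|_1$. If $U_tx_t=0$, take $q_t$ uniform.
2. Play the strategy $\pi_t$ of Lemma 2 and observe $y_t$.
3. Compute a subgradient $\nabla$ of $f_t$ at $x_t$. For $i\in I_j$, set
$$g_{t,i}=\frac{\nabla_i}{10\tau w_j},\qquad\mu_{t,i}=\frac{\|v_{t,i}\|_1+\|v_{t+1,i}\|_1}2.$$
4. Update
$$x_{t+1,i,\beta}=\operatorname{clip}_{[x_{\min},1]}\Big(x_{t,i,\beta}\big(1-\beta g_{t,i}-2\beta^2\mu_{t,i}\big)\Big).$$

Call $\phi_{n+1},\dots,\phi_T\in[0,1]^D$ *admissible* if $\sum_{i\in I_j}\phi_{t,i}\|v_{t',i}\|_1\le1$ for all $j$, all $t$ and $t'\in\{t,t+1\}$. Write $\phi^j_t$ for the restriction to block $j$.

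**Proposition 1.** *Let $\hat\pi_{1:T}$ be a comparator of variation at most $P$, and let $(\phi_t)$ be admissible. Put $\Lambda=\ln(DT^2)$ and*
$$V_j=1+\|\phi^j_{n+1}\|_1+\sum_{t=n+1}^{T-1}\|\phi^j_{t+1}-\phi^j_t\|_1,$$
$$\mathrm{Err}=\sum_{t=n+1}^T\Big(\|U_t\phi_t-Q_t(\hat\pi_t)\|_1+\|U_{t+1}\phi_t-Q_{t+1}(\hat\pi_t)\|_1\Big).$$
*Then Algorithm 1 satisfies*
$$J_T(\pi_{1:T})-J_T(\hat\pi_{1:T})\le O\Big(n+n^2P+\mathrm{Err}+\sum_jw_j\min\big\{T,\sqrt{T\Lambda V_j}\big\}\Big).$$

### 4.4 Theoretical Guarantees

**Theorem 2 (Exponential Decay Memory).** *Under Condition 1, for every $\gamma\in(0,1)$, there is a feature system for which Algorithm 1 runs in time polynomial in $T$ and has the following guarantee. For every $\eta>0$ there is a constant $C_\eta$ such that, for all sequences of opponents' strategies and all $P\in[0,T]$,*
$$R_T(P)\le C_\eta T^\eta\,\mathcal R(T,P).$$
*The algorithm depends on neither $P$ nor $\eta$.*

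**Theorem 3 (Bounded Memory).** *Under Condition 2, Algorithm 1 can be instantiated in either of the following ways. In both, its own strategies satisfy Condition 2, and the bound holds for all $P\in[0,T]$ simultaneously.*

*(i) With $\operatorname{polylog}(T)$ operations per round, against arbitrarily changing opponents,*
$$R_T(P)=O\big(\sqrt{T(1+P)}\log T\big).$$

*(ii) With $(|\mathcal A|^M)^{O(1)}\log T$ operations per round, where the exponent is absolute,*
$$R_T(P)=O\big(\sqrt{T(1+\Delta)}\log T\big),\qquad\Delta=P+\sum_{t\ge2}\|y_t-y_{t-1}\|_\infty.$$

Appendices D and E give the features and the proofs. The algorithm is deterministic and the bounds hold for every sequence $y_{1:T}$. They therefore remain valid if the opponents choose $y_t$ after seeing $\pi_1,\dots,\pi_t$.

Part (ii) keeps the hypotheses of Liu et al. (2026, §4.2.4) and a cost polynomial in the number of states. It lowers the horizon needed for average regret $\epsilon$ from $\tilde O((1+\Delta)/\epsilon^4)$ to $\tilde O((1+\Delta)/\epsilon^2)$.

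**Remark 1.** In Theorem 2, the learner has memory $O(\log T)$ but need not satisfy Condition 1, unlike the oracle-based learner of Liu et al. The definition of `RP-Regret` does not require this, and Theorem 1 applies to all learners.

## 5 Equilibrium Computation via `RP-Regret` Minimization

A bound that needs slow opponents can be used in self-play only after the learners' own variation has been controlled. Theorem 3(i) avoids this step.

**Corollary 1.** *Let every player run the algorithm of Theorem 3(i) on its own loss. For every $P\in[0,T]$, no player can lower its average loss over the $T$ rounds by more than $O(\sqrt{(1+P)/T}\log T)$ through a deviation that satisfies Condition 2 and has variation at most $P$.*

*Proof.* All generated strategies satisfy Condition 2. Hence Theorem 3(i) applies to each player, with the others' strategy sequences held fixed. ∎

## 6 Conclusion

For a fixed game, `RP-Regret` can be minimized with the optimal exponents in polynomial time, without an oracle or slowly changing opponents. It remains open whether the factor $T^{o(1)}$ in Theorem 2 can be removed, and whether the same rate is efficiently achievable by a learner that itself satisfies Condition 1. We have not optimized the dependence on the game size or treated feedback consisting only of actions.

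---

## Appendix A. Detailed Related Work

**Adversarial Transitions.** Changing opponents induce an MDP with adversarial transitions. Under uniform mixing, Abbasi-Yadkori et al. (2013) obtain square-root regret against a fixed policy by maintaining weights over the policy class. The square-root rate in Theorem 3(i) at $P=0$ is therefore essentially theirs. Their method does not give polynomial time under Condition 1, where an $\epsilon$-net of strategies has size exponential in a power of $1/\epsilon$. Zhao et al. (2022) allow changing comparators but fix the transitions. Schlisselberg et al. (2026) and Wang et al. (2026) treat episodic problems with bandit feedback and fixed comparators. Their regret is exponential in the number of adversarial steps per episode, whereas our game never resets.

**Adaptive Opponents.** Arora (2026) obtains square-root policy regret in episodic games against an adversary with a fixed response rule, including one with fading memory. Our opponents may choose a new rule in every round. The computational hardness results of Blocki et al. (2013) and Abbasi-Yadkori et al. (2013) concern instances of growing size, so they do not conflict with Theorem 2.

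**Lower Bounds.** The term $T^{1-\alpha_0}$ has the form familiar from online nonparametric regression (Rakhlin and Sridharan, 2015). Our construction combines random sequences against Markov experts (Cesa-Bianchi and Lugosi, 1999) with the division into epochs used for dynamic regret (Zhang et al., 2018).

**Tools.** Lemma 1 uses the coupling of Bressaud et al. (1999). Following a simulated trajectory until the real one synchronizes with it appears in Hong et al. (2023). The passage to a Markov strategy in Lemma 2 is the argument of Derman and Strauch (1966). Abbasi-Yadkori et al. (2014) penalize flow violations over a feature span when planning in a fixed MDP. Our update is a variant of Prod (Cesa-Bianchi et al., 2007). Summing learners with different rates follows Jacobsen and Cutkosky (2022); see Qiu et al. (2026) for movement costs. Random look-backs go back to Kalikow (1990). Separating a player's own action probabilities from those of the environment underlies the sequence form (von Stengel, 1996) and the conditioned occupancy measures of Schlisselberg et al. (2026).

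## Appendix B. Proof of Theorem 1

Let $\psi:\mathcal A_1\to\{-1,0,1\}$ equal $+1$ on one action, $-1$ on another, and $0$ elsewhere. Define $\chi:\mathcal B\to\{-1,0,1\}$ in the same way from player 2's action. Set
$$\mathcal L(a,b)=\tfrac12\big(1-\psi(a)\chi(b)\big).$$
Draw $b_t$, $t\in\mathbb Z$, independently and uniformly from $\mathcal B$. In round $t$ the opponents play $b_t$ after every history, which satisfies Condition 1. Player 1's action in round $t$ is independent of $b_t$, so every algorithm has expected loss $T/2$.

**Claim.** *If integers $k\ge0$ and $J\ge1$ satisfy $JB^k\le T$ and $(J-1)\gamma^k\le P$, then $\mathbb ER_T(P)=\Omega(\gamma^k\sqrt{TJB^k})$.*

*Proof.* Let $K=\lfloor T/J\rfloor$, so that $K\ge\max\{B^k,T/(2J)\}$. Divide the first $JK$ rounds into $J$ epochs of length $K$. Write $\kappa_t=(b_{t-k},\dots,b_{t-1})$. For each epoch $j$ and each $\kappa\in\mathcal B^k$, let
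$$S_{j,\kappa}=\sum_{t\text{ in epoch }j}\mathbf 1\{\kappa_t=\kappa\}\chi(b_t).$$
For a history $h$, let $\kappa(h)$ be the last $k$ entries of the sequence formed by $b_{1-k},\dots,b_0$ followed by the opponents' actions in $h$. During epoch $j$, the comparator uses
$$\hat\pi(a\mid h)=\frac1A\Big(1+\frac{\gamma^k}2\psi(a)\operatorname{sgn}S_{j,\kappa(h)}\Big).$$
It keeps its last strategy after round $JK$.

Two histories with the same last $k$ profiles give the same distribution. For any other pair, the ratio of probabilities is at least $(1-\gamma^k/2)/(1+\gamma^k/2)\ge1-\gamma^k$. Hence Condition 1 holds. The variation is at most $(J-1)\gamma^k\le P$. After round $JK$, the comparator's action is independent of $b_t$. Its expected total loss is therefore
$$\frac T2-\frac{\gamma^k}{2A}\sum_{j,\kappa}\mathbb E|S_{j,\kappa}|.$$

Fix $S=S_{j,\kappa}$ and put $\mu=KB^{-k}\ge1$. The summands of $S$ are martingale differences, so $\mathbb ES^2=2\mu/|\mathcal A_2|$. Let $Z$ count the rounds of the epoch with $\kappa_t=\kappa$. For $l\ge1$, the last $\min\{l,k\}$ entries of $\kappa_{t+l}$ are independent of $\kappa_t$. Thus
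$$\mathbb EZ^2\le\mu\Big(1+2\sum_{l=1}^K(B^{-l}+B^{-k})\Big)\le5\mu^2.$$
Burkholder's inequality (1966) states that martingale differences $d_t$ satisfy $\mathbb E(\sum d_t)^4\le C\,\mathbb E(\sum d_t^2)^2$ for an absolute constant $C$. It gives $\mathbb ES^4\le5C\mu^2$. By Hölder's inequality,
$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}=\Omega(\sqrt\mu).$$
Summing over the $JB^k$ pairs $(j,\kappa)$ proves the claim. ∎

We apply the claim three times.

1. Taking $k=0$ and $J=\min\{T,1+\lfloor P\rfloor\}$ gives $\Omega(\sqrt{T(1+P)})$.
2. Taking $J=1$ and $k=\lfloor\log_BT\rfloor$ gives $\Omega(T^{1-1/p})$.
3. For $P>0$, take $k=\lceil\ln(T/P)/\ln(B/\gamma)\rceil$, so that $\gamma^k\ge\gamma(P/T)^{1/(1+p)}$. If $B^k\le T$, take $J=\lfloor T/B^k\rfloor$. Then $J\gamma^k\le P$, and the claim gives $\Omega(T(P/T)^{1/(1+p)})$. If $B^k>T$, then $\gamma^k<T^{-1/p}$, and the same bound follows from item 2.

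The largest of the three bounds is $\Omega(\mathcal R(T,P))$. Some fixed sequence $b_{1:T}$ attains at least the average.

Under Condition 2, let each opponent play uniformly with probability $\xi$, and play its coordinate of $b_t$ otherwise. Use item 1, with the comparator's amplitude $1/2$ replaced by $(1-\xi)/2$. All strategies then satisfy Condition 2, and the comparator's expected advantage is multiplied by $(1-\xi)^2$. ∎

## Appendix C. Analysis of Algorithm 1

### C.1 Proof of Lemma 1

Couple the two runs using a counter $Y_s$, with $Y_0=0$, so that their histories always share at least the last $Y_s$ profiles. If $Y_{s-1}=k$, the two laws of the next profile have a common part of mass $1-\delta_k$. With that probability, draw a common profile and set $Y_s=k+1$. Otherwise, draw from the residual laws and set $Y_s=0$.

Let $r_j$ be the probability that $Y$ first returns to zero at step $j$. Then $r_j\le\delta_{j-1}$ and $\sum_jr_j=1-\prod_k(1-\delta_k)=1-1/\tau$. Uniformly in $T$, the number $\tau$ is bounded and the $\delta_j$ are bounded by a geometrically decaying sequence. Hence there is a constant $\rho<1$ with
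$$\sum_jr_j\rho^{-j}\le1-\frac1\tau+\sum_j\delta_{j-1}(\rho^{-j}-1)\le1-\frac1{2\tau}.$$
Summing over the number of returns gives $\sum_s\Pr(Y_s=0)\rho^{-s}\le2\tau$. So the runs disagree at some step after $n_0$ with probability at most $2\tau\rho^{n_0}$. Choose an integer $n_0=O(\log T)$ with $n_0\ge\ln T$ and $4\tau\rho^{n_0}\le1/T$, and set $n=m+n_0+1$. ∎

### C.2 Proof of Lemma 2

**The strategy.** Play uniformly for $n$ rounds. For $t>n$, define an auxiliary process with a real state $H_t\in\mathcal S$ and a virtual state $G_t\in\mathcal S$. Initially, $H_{n+1}$ has the true law of the last $m$ profiles, and $G_{n+1}\sim\mathsf Sq_{n+1}$ is independent of it. Given $(H_t,G_t)$, proceed as follows.

1. Draw $a_t\sim q_t(\cdot\mid G_t)$.
2. Independently, draw $(b_t,b'_t)$ from a maximal coupling of $y_t(\cdot\mid H_t)$ and $y_t(\cdot\mid G_t)$.
3. Set $H_{t+1}=(H_t,(a_t,b_t))^{[m]}$ and $G'_{t+1}=(G_t,(a_t,b'_t))^{[m]}$.
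4. If $t<T$, draw $G_{t+1}$ given $G'_{t+1}$ from a maximal coupling of $\mathsf P_tq_t$ and $\mathsf Sq_{t+1}$.

By induction, $(G_t,a_t)\sim q_t$ and $G'_{t+1}\sim\mathsf P_tq_t$. Define
$$\pi_t(a\mid h)=\Pr(a_t=a\mid H_t=h^{[m]}),$$
using the uniform distribution when the conditioning event has probability zero. The law of $(H_t,G_t,a_t)$ depends only on $y_1,\dots,y_{t-1}$ and $q_{n+1},\dots,q_t$. It can be maintained as a table in $|\mathcal S|^{O(1)}$ operations per round. The claim about convex combinations follows from step 1.

Given $(H_t,a_t)$, the action $b_t$ has law $y_t(\cdot\mid H_t)$. A second induction therefore shows that $(H_t,a_t,b_t)$ has the same law as the state and action profile in the actual game under $\pi_{1:T}$. Consequently, the expected loss in round $t$ is at most $\langle\ell_t,q_t\rangle+\Pr(b_t\ne b'_t)$.

**Counting disagreements.** Put $\Phi_k=\tau(1-c_k^N)$. This sequence is nonincreasing, with $\Phi_0=\tau-1$ and $\Phi_k=0$ for $k\ge m$. Since $(1-\delta_k)c_{k+1}^N=c_k^N$,
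$$\delta_k(1+\Phi_0)+(1-\delta_k)\Phi_{k+1}=\Phi_k.\tag{3}$$
Let $\Phi(H,G)=\Phi_k$, where $k$ is the length of the longest common suffix of $H$ and $G$.

Condition on $(H_t,G_t)$, with common suffix length $k$. Then $b_t\ne b'_t$ with probability at most $\delta_k$. A disagreement makes the potential $\Phi_0$, and an agreement makes it $\Phi_{k+1}$. Since $1+\Phi_0\ge\Phi_{k+1}$, equation (3) gives
$$\Pr(b_t\ne b'_t)+\mathbb E\Phi(H_{t+1},G'_{t+1})\le\mathbb E\Phi(H_t,G_t).$$
Step 4 raises the expected potential by at most $\tau\Pr(G_{t+1}\ne G'_{t+1})\le\tau\|\mathsf Sq_{t+1}-\mathsf P_tq_t\|_1$. Summing over $t$ and using $0\le\Phi\le\tau$ proves the lemma. ∎

### C.3 Proof of Proposition 1

Sums over $t$ run from $n+1$ to $T$ unless indicated otherwise.

**The learner's loss.** Let $u_t=U_tx_t\ge0$. Then $\|q_t-u_t\|_1=|\langle\mathbf 1,u_t\rangle-1|$. Replacing $q_t$ by $u_t$ in Lemma 2 costs at most $1+2\tau\le3\tau$ times this quantity. Thus $J_T(\pi_{1:T})\le n+\tau+\sum_tF_t(u_t,u_{t+1})$. By (2),
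$$J_T(\pi_{1:T})\le n+\tau+\sum_tf_t(x_t)+\tau\sum_jw_j\sum_{i\in I_j}\sum_{\beta,t}|x_{t+1,i,\beta}-x_{t,i,\beta}|.\tag{4}$$

**One coordinate.** Fix $(i,\beta)$ and drop these subscripts. Inequality (2) gives $|g_t|\le\mu_t\le1$. Hence $\zeta_t=\beta g_t+2\beta^2\mu_t$ satisfies $|\zeta_t|\le2\beta\mu_t\le1/2$, and $|x_{t+1}-x_t|\le2\beta\mu_tx_t$.

For $\varphi\in[0,1]$, let $\Psi(\varphi,x)=x-\varphi\ln x$. Clipping $x$ down to $1$ does not increase $\Psi$. Clipping it up to $x_{\min}$ increases $\Psi$ by at most $x_{\min}$. Since $-\ln(1-\zeta)\le\zeta+\zeta^2$ for $|\zeta|\le1/2$,
$$\Psi(\varphi,x_{t+1})-\Psi(\varphi,x_t)\le-\zeta_t(x_t-\varphi)+4\beta^2\mu_t\varphi+x_{\min}.$$
Substituting for $\zeta_t$ and using the bound on $|x_{t+1}-x_t|$ yields
$$g_t(x_t-\varphi)+|x_{t+1}-x_t|\le\frac{\Psi(\varphi,x_t)-\Psi(\varphi,x_{t+1})+x_{\min}}\beta+6\beta\mu_t\varphi.$$
Now take any sequence $\varphi_t\in[0,1]$. On $[x_{\min},1]$ we have $\Psi\ge0$ and $|\ln x|\le\Lambda$. Telescoping from $x_{n+1}=x_{\min}$ gives
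$$\sum_t\big[g_t(x_t-\varphi_t)+|x_{t+1}-x_t|\big]\le\frac\Lambda\beta\Big(\varphi_{n+1}+\sum_{t=n+1}^{T-1}|\varphi_{t+1}-\varphi_t|\Big)+\frac{Tx_{\min}}\beta+6\beta\sum_t\mu_t\varphi_t.\tag{5}$$

**Summing over blocks.** If $\Lambda V_j\le T$, choose $\beta_j\in\mathcal G$ between $\frac18\sqrt{\Lambda V_j/T}$ and $\frac14\sqrt{\Lambda V_j/T}$. Such a rate exists because $\Lambda V_j\ge1$. For $i\in I_j$, apply (5) with $\varphi_t=\phi_{t,i}$ at rate $\beta_j$, and with $\varphi_t=0$ at all other rates. By admissibility, the first and last terms of (5) sum over the block to at most
$$\Lambda V_j/\beta_j+6\beta_jT\le10\sqrt{T\Lambda V_j}.$$

If $\Lambda V_j>T$, use $\varphi_t=0$ at every rate. By (2) and admissibility, setting block $j$ of $\phi_t$ to zero changes $f_t$ by at most $6\tau w_j$.

Since $\sum_{\beta\in\mathcal G}1/\beta\le16T$, the middle terms of (5) total at most $16$ over all indices and rates. Multiply (5) by $10\tau w_j$ and sum. The convexity of $f_t$ and (4) then give
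$$J_T(\pi_{1:T})\le\sum_tf_t(\phi_t)+O\Big(n+\sum_jw_j\min\big\{T,\sqrt{T\Lambda V_j}\big\}\Big).\tag{6}$$

**The comparator's loss.** By (2),
$$\sum_tf_t(\phi_t)\le\sum_tF_t\big(Q_t(\hat\pi_t),Q_{t+1}(\hat\pi_t)\big)+5\tau\,\mathrm{Err}.$$
The mass penalty on the right vanishes. Both $\mathsf SQ_{t+1}(\hat\pi_t)$ and $\mathsf P_tQ_t(\hat\pi_t)$ arise from playing $\hat\pi_t$ against $y_{t-n+2},\dots,y_t$, from different initial histories. By Lemma 1, the flow penalty is at most $\tau/T$ per round.

Finally, compare $\langle\ell_t,Q_t(\hat\pi_t)\rangle$ with the comparator's true loss in round $t$. Erasing the history before round $t-n+1$ changes that loss by at most $1/T$, again by Lemma 1. Replacing each $\hat\pi_s$ in the window by $\hat\pi_t$ changes it by at most $A\sum_{s=t-n+1}^t\|\hat\pi_s-\hat\pi_t\|_\infty$, by the hybrid bound. These last terms sum over $t$ to at most $An^2P$. Hence
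$$\sum_tf_t(\phi_t)\le J_T(\hat\pi_{1:T})+1+\tau+An^2P+5\tau\,\mathrm{Err}.$$
Together with (6), this proves the proposition. ∎

## Appendix D. Proof of Theorem 3

### D.1 Urn Systems

Let $\mathcal C$ be a finite set of contexts. An *urn system* $\omega$ assigns a multiset of $n$ actions from $\mathcal A_1$ to each context. There are at most $(n+1)^{A|\mathcal C|}$ urn systems.

Given action distributions $\theta=(\theta_\kappa)_{\kappa\in\mathcal C}$, let $\mathrm{Urn}_\theta$ be the law obtained by filling each urn $\kappa$ with $n$ independent draws from $\theta_\kappa$. By the hybrid bound,
$$\|\mathrm{Urn}_\theta-\mathrm{Urn}_{\theta'}\|_1\le n\sum_\kappa\|\theta_\kappa-\theta'_\kappa\|_1.\tag{7}$$
A uniformly shuffled i.i.d. sample is again i.i.d. This gives the following property.

**(U)** Draw at most $n$ actions without replacement from adaptively chosen urns. After averaging over $\omega\sim\mathrm{Urn}_\theta$, each draw from urn $\kappa$ has law $\theta_\kappa$ given all previous draws.

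### D.2 Arbitrarily Changing Opponents

Let $\mathcal C$ be the set of histories of length at most $M$. Write a strategy satisfying Condition 2 as
$$\pi(a\mid\kappa)=\xi/A+(1-\xi)\theta^\pi_\kappa(a).$$
Use one block of weight $1$, indexed by urn systems. Define $v_{t,\omega}$ in the same way as $Q_t$, but with the following rule for player 1. At each step, play uniformly with probability $\xi$. Otherwise, draw without replacement from the urn of the current context.

There are $\operatorname{polylog}(T)$ features. Each is computed in $\operatorname{polylog}(T)$ operations by forward recursion over the context and the remaining urn contents. Every feature satisfies
$$v(h,a)\ge\tfrac\xi A(\mathsf Sv)(h).\tag{8}$$
Hence so does $q_t$, and Lemma 2 shows that $\pi_t$ satisfies Condition 2.

Take $\phi_t=\mathrm{Urn}_{\theta^{\hat\pi_t}}$. These are probability vectors, so the sequence is admissible. Property (U) gives $\mathrm{Err}=0$, and (7) gives $V_1=O(1+nP)$. Also $\Lambda=O(\log T)$. Proposition 1 yields
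$$R_T(P)=O\big(P\log^2T+\sqrt{T(1+P)}\log T\big).$$
Part (i) follows because $R_T(P)\le T$ and $\min\{T,P\log^2T\}\le\sqrt{TP}\log T$.

### D.3 Slowly Changing Opponents

Use one block of weight $1$, indexed by $\mathcal S\times\mathcal A_1$, with the time-independent features
$$v_{(h,a)}(h',a')=\mathbf 1\{h'=h\}\big(\xi/A+(1-\xi)\mathbf 1\{a'=a\}\big).$$
They satisfy (8) and give the stated running time. Take
$$\phi_t(h,a)=\frac{Q_t(\hat\pi_t)(h,a)-\frac\xi A(\mathsf SQ_t(\hat\pi_t))(h)}{1-\xi}.$$
This is a probability vector, and $U_t\phi_t=U_{t+1}\phi_t=Q_t(\hat\pi_t)$. The hybrid bound gives
$$\|Q_{t+1}(\pi)-Q_t(\pi)\|_1\le B\sum_{s=t-n+2}^t\|y_s-y_{s-1}\|_\infty,\qquad\|Q_t(\pi)-Q_t(\pi')\|_1\le An\|\pi-\pi'\|_\infty.$$
Thus $\mathrm{Err}=O(n\Delta)$. The linear map taking $Q_t(\hat\pi_t)$ to $\phi_t$ has $\ell_1$ norm at most $2/(1-\xi)$, so $V_1=O(1+n\Delta)$. The calculation in D.2, with $\Delta$ in place of $P$, proves part (ii). ∎

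## Appendix E. Proof of Theorem 2

### E.1 Random Look-Backs

Let $\pi$ have memory $m$ and satisfy Condition 1. Put $\lambda_0=c_0$. For $1\le k\le m$, put $\lambda_k=c_k-c_{k-1}=\gamma^kc_k$. Then $\sum_k\lambda_k=1$ and $\lambda_k\le\gamma^k$.

Define $\theta_{(0,\emptyset)}=\pi(\cdot\mid\emptyset)$ and, for $1\le k\le m$,
$$\theta_{(k,h^{[k]})}=\gamma^{-k}\Big[\pi(\cdot\mid h^{[k]})-(1-\gamma^k)\,\pi(\cdot\mid h^{[k-1]})\Big].$$
Each of these vectors sums to one. It is nonnegative by Condition 1 if $L(h)\ge k$, and because $h^{[k]}=h^{[k-1]}$ otherwise. Since $c_k(1-\gamma^k)=c_{k-1}$, telescoping gives
$$\pi(\cdot\mid h)=\sum_{k=0}^m\lambda_k\,\theta_{(k,h^{[k]})}.$$
So $\pi$ can be played by drawing a fresh look-back $k\sim\lambda$ at each step, and then drawing an action from $\theta$ at the *context* $(k,h^{[k]})$. The law $\lambda$ does not depend on $\pi$. If $\theta'$ corresponds to another such strategy $\pi'$, then
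$$\|\theta_{(k,h)}-\theta'_{(k,h)}\|_1\le2A\gamma^{-k}\|\pi-\pi'\|_\infty.\tag{9}$$

### E.2 The Features

Number the steps of the window $1,\dots,n$. Only player 1's action matters at step $n$, so give the opponents a fixed dummy action there.

**Blocks.** Let $\mathbf k=(k_1,\dots,k_n)$ be the look-backs, with probability $w_{\mathbf k}=\prod_s\lambda_{k_s}$. Since $\mathbb E\gamma^{-k_s/2}\le(1-\sqrt\gamma)^{-1}$, Markov's inequality gives a constant $C_0$ with
$$\Pr\Big(\sum_sk_s>C_0n\Big)\le\gamma^{C_0n/2}(1-\sqrt\gamma)^{-n}\le e^{-n}\le\frac1T.\tag{10}$$
Use one block, of weight $w_{\mathbf k}$, for each $\mathbf k$ with $\sum_sk_s\le C_0n$. There are $e^{O(n)}$ blocks.

Set $d=\lfloor\frac12\log_{|\mathcal A|}n\rfloor$, and fix $\mathbf k$. We classify the steps as follows.

- Step $s$ has *span* $W_s=\{\max\{1,s-k_s\},\dots,s\}$. It is *deep* if $k_s>d$.
- The set $E$ is the union of the spans of the deep steps.
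- Step $s$ is *closed* if $W_s\subseteq E$, and *free* otherwise.

All deep steps are closed. So the context of a free step belongs to
$$\mathcal C=\{(k,h):L(h)\le k\le\min\{d,m\}\},\qquad|\mathcal C|=O(\sqrt n\log n).$$

**Indices and vectors.** An index of block $\mathbf k$ is a pair $(\omega,z)$. Here $\omega$ is an urn system on $\mathcal C$, and $z=((a_s,b_s))_{s\in E}\in\mathcal A^E$ is a record of play on $E$.

Run the window against $y_{t-n+1},\dots,y_{t-1}$ with the following rule for player 1. At a closed step $s$, play the recorded action $a_s$. At a free step, draw without replacement from the urn of the current context. Let $v_{t,(\omega,z)}(h,a)$ be the probability that the trajectory agrees with $z$ on $E$ and the window's output is $(h,a)$. Clearly $\|v_{t,(\omega,z)}\|_1\le1$.

A block has at most $(n+1)^{A|\mathcal C|}|\mathcal A|^n=e^{O(n)}$ indices. Each vector is computed by summing over at most $|\mathcal A|^n$ trajectories. Hence $D$ and the running time are polynomial in $T$, and $\Lambda=O(\log T)$.

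### E.3 Representing the Comparator

The context of a closed step $s$ is determined by $z$; call it $\kappa_s(z)$. Define
$$\phi^{\mathbf k}_{(\omega,z)}(\pi)=\mathrm{Urn}_\theta(\omega)\prod_{s\text{ closed}}\theta_{\kappa_s(z)}(a_s)\in[0,1].$$
Let $\sigma=\sum_{s\text{ deep}}k_s$, and let $e_{\mathbf k}$ be the number of free steps in $E$. Put
$$X_{\mathbf k}=B^{|E|}A^{e_{\mathbf k}},\qquad\Gamma=4An|\mathcal C|\gamma^{-d}=\operatorname{polylog}(T).$$

**Lemma 3.** *For each block $\mathbf k$:*

*(a) $\sum_{\omega,z}\phi^{\mathbf k}_{(\omega,z)}(\pi)\,v_{t,(\omega,z)}$ is the window occupancy $Q_t(\pi)$ conditioned on the look-backs being $\mathbf k$.*

*(b) $\|\phi^{\mathbf k}(\pi)\|_1=X_{\mathbf k}$, and $\|\phi^{\mathbf k}(\pi)-\phi^{\mathbf k}(\pi')\|_1\le\Gamma X_{\mathbf k}\gamma^{-\sigma}\|\pi-\pi'\|_\infty$.*

*Proof.* (a) Fix a trajectory of the window. It contributes only to indices whose record $z$ is its restriction to $E$. Under such an index, its probability is the product of the opponents' action probabilities and the probability that the urns produce its free actions. By (U), averaging over $\omega$ turns the latter into the product of the $\theta$-probabilities of the free actions. The remaining factors of $\phi^{\mathbf k}$ supply the $\theta$-probabilities of the closed actions. The result is the probability of the trajectory under $\pi$, given $\mathbf k$.

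(b) Draw $\omega\sim\mathrm{Urn}_\theta$. Independently, generate $z$ in increasing order of $s\in E$. Choose $b_s$ uniformly. Choose $a_s$ uniformly if $s$ is free, and from $\theta_{\kappa_s(z)}$ if $s$ is closed. The law of $(\omega,z)$ is exactly $\phi^{\mathbf k}(\pi)/X_{\mathbf k}$, which proves the first statement.

Every $k_s$ is at most $d+\sigma$. By (7), (9) and the hybrid bound, the laws for $\pi$ and $\pi'$ differ in $\ell_1$ by at most
$$2An\big(|\mathcal C|\gamma^{-d}+\gamma^{-d-\sigma}\big)\|\pi-\pi'\|_\infty\le\Gamma\gamma^{-\sigma}\|\pi-\pi'\|_\infty.\qquad∎$$

The next lemma determines the exponents. It also explains why they involve $B$ and not $A$.

**Lemma 4.** *Fix $\alpha\in(0,1]$ and $K\ge1$ such that $\varrho=\gamma(KB)^\alpha<1$. For independent look-backs $k_s\sim\lambda$,*
$$\mathbb E\big[(X_{\mathbf k}K^\sigma)^\alpha\big]\le\exp\Big(\frac{C_1Bn\varrho^{d+1}}{1-\varrho}\Big)=T^{o(1)},\qquad C_1=e^{A/(1-\gamma)^2}.$$

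*Proof.* Condition on the set of deep steps and on their look-backs. Let $\nu$ be the number of deep steps. This fixes $E$, which has at most $\sigma+\nu$ elements and at most $\nu$ maximal intervals. The other look-backs remain independent, each with law $\lambda$ conditioned on being at most $d$.

Consider a non-deep step of $E$ at distance $j\ge0$ from the left end of its interval. It is free only if its look-back exceeds $j$. Conditioning on $k_s\le d$ cannot increase the probability of this event, so that probability is at most $\gamma^{j+1}/(1-\gamma)$. The conditional expectation of $A^{e_{\mathbf k}}$ is therefore at most
$$\prod_{j\ge0}\Big(1+\frac{A\gamma^{j+1}}{1-\gamma}\Big)^\nu\le C_1^\nu.$$
Now $(X_{\mathbf k}K^\sigma)^\alpha\le(KB)^{\alpha\sigma}B^\nu A^{e_{\mathbf k}}$. Using independence and $\lambda_k\le\gamma^k$,
$$\mathbb E\big[(X_{\mathbf k}K^\sigma)^\alpha\big]\le\mathbb E\prod_{s\text{ deep}}\big(C_1B(KB)^{\alpha k_s}\big)\le\Big(1+C_1B\sum_{k>d}\varrho^k\Big)^n.$$
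This gives the stated bound. It is $T^{o(1)}$ because $n=\Theta(\log T)$ and $d\to\infty$. ∎

### E.4 Completing the Proof

Take $\phi_t=\phi(\hat\pi_t)$. Lemma 3(a) shows that this sequence is admissible. Together with (10), it also gives $\mathrm{Err}\le2$. By Lemma 3(b),
$$V_{\mathbf k}\le2X_{\mathbf k}+\Gamma X_{\mathbf k}\gamma^{-\sigma}P.$$

For $x\ge0$ and $0<\alpha\le1/2$, we have $\min\{T,\sqrt{Tx}\}\le T^{1-\alpha}x^\alpha$. The left side is also subadditive in $x$. Hence, for all $\alpha,\alpha'\in(0,1/2]$,
$$\sum_{\mathbf k}w_{\mathbf k}\min\big\{T,\sqrt{T\Lambda V_{\mathbf k}}\big\}\le(2\Lambda)^\alpha T^{1-\alpha}\,\mathbb E[X_{\mathbf k}^\alpha]+(\Lambda\Gamma)^{\alpha'}T^{1-\alpha'}P^{\alpha'}\,\mathbb E\big[(X_{\mathbf k}\gamma^{-\sigma})^{\alpha'}\big].\tag{11}$$

Fix $\eta\in(0,1)$, and choose $\alpha=(1-\eta/2)\alpha_0$ and $\alpha'=(1-\eta/2)\alpha_1$. Since $B=\gamma^{-p}$,
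$$\gamma B^\alpha=\gamma^{1-p\alpha}<1,\qquad\gamma(B/\gamma)^{\alpha'}=\gamma^{1-(1+p)\alpha'}<1.$$
Lemma 4, with $K=1$ and with $K=1/\gamma$, bounds both expectations in (11) by $T^{o(1)}$. Moreover,
$$T^{1-\alpha}\le T^{\eta/2}T^{1-\alpha_0},\qquad T^{1-\alpha'}P^{\alpha'}=T^{\eta/2}\big(T^{1-\alpha_1}P^{\alpha_1}\big)^{1-\eta/2}\le T^{\eta/2}\big(1+T^{1-\alpha_1}P^{\alpha_1}\big).$$
So (11) is at most $T^{\eta/2+o(1)}\mathcal R(T,P)$, uniformly in $P$.

Finally, $P\le T^{1-\alpha_1}P^{\alpha_1}$ for $P\le T$. The remaining terms of Proposition 1 and the truncation cost from §4.1 are therefore $O(\log^2T)\,\mathcal R(T,P)$. We conclude that $R_T(P)\le C_\eta T^\eta\,\mathcal R(T,P)$. ∎
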